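# A Sharp Threshold between Error Bounds and Universality for Diagonally Dominant Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider complementarity problems on products of second-order cones of dimension at least three, for maps $F=I-G$ where $G$ has Lipschitz constant $\gamma<1$ in the spectral norm. These maps have the order $P$-property and the uniform Jordan $P$-property, and four standard merit functions have bounded level sets. For $\gamma<\sqrt3/2$, the solution is unique and global error bounds hold. For every $\gamma>\sqrt3/2$, if the number of cones is unrestricted, affine maps of this class reproduce every polynomial variational inequality on a cube, including its residual up to a factor of two. Hence every nonempty compact semialgebraic set is the bijective affine image of a solution set, error bound exponents can be exponentially small in the number of cones, and exact solution is FIXP-hard. In the same range, approximate solution is PPAD-hard even when the linear part of $G$ preserves the cone. For products of semidefinite cones of order $n$, the threshold is asymptotic to $\pi/\ln n$.

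**Keywords** Error bounds · Jordan $P$-property · Merit functions · Second-order cones · Semialgebraic sets · Spectral norm

## 1 Introduction

Let $\mathcal K$ be a product of second-order cones $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$ in a Euclidean space $V$. Given a continuous map $F:V\to V$, the second-order cone complementarity problem (SOCCP) asks for $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0. \tag{1}$$

Write $x_+$ for the projection of $x$ onto $\mathcal K$ and $\circ$ for the Jordan product. The solutions of (1) are the zeros of the natural residual $R(\zeta)=\zeta-(\zeta-F(\zeta))_+$. They are also the zeros of the merit functions

$$
\begin{aligned}
f_{\rm YF}&=\tfrac14\langle\zeta,F\rangle_+^4+\tfrac12\|\phi_{\rm FB}(\zeta,F)\|^2,&
\widehat f_{\rm YF}&=\tfrac12\|(\zeta\circ F)_+\|^2+\tfrac12\|\phi_{\rm FB}(\zeta,F)\|^2,\\
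f_{\rm LT}&=\tfrac14\langle\zeta,F\rangle_+^4+\tfrac12\nu^2,&
\widehat f_{\rm LT}&=\tfrac12\|(\zeta\circ F)_+\|^2+\tfrac12\nu^2 .
\end{aligned}\tag{2}
$$

Here $F=F(\zeta)$, $\phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-x-y$ and $\nu^2=\|(-\zeta)_+\|^2+\|(-F)_+\|^2$. These are standard members of the families studied by Chen [1], which go back to [2–4].

Chen proved that the functions (2) have bounded level sets under $R_0$-type conditions. He also proved that a solution $\zeta^*$ satisfies

$$\tau\|\zeta-\zeta^*\|^2\le\|(\zeta\circ F(\zeta))_+\|+\|(-\zeta)_+\|+\|(-F(\zeta))_+\|\qquad\forall\zeta \tag{3}$$

for some $\tau>0$, provided that $F$ has the uniform $P^*$-property. The next weaker condition in his hierarchy is the uniform Jordan $P$-property [5, 6]. For affine maps on the nonnegative orthant it is the $P$-matrix condition, which gives uniqueness and a global Lipschitz error bound [7]. One would like to know how much of this survives on curved cones.

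Gowda and Song [8] found that the $P$-property on the semidefinite cone does not imply uniqueness. Later work on uniqueness, error bounds and algorithms therefore uses other hypotheses, such as Cartesian $P$-properties [9, 10], the uniform-trace-$P$ property [11] and uniform nonsingularity [12]. Uniqueness for affine problems on a single second-order cone is characterized in [13], and pointwise conditions for local error bounds appear in [14]. These results do not say how complicated a problem with the Jordan $P$-property can be.

We answer this question within a very restricted class. Let $\|x\|_\infty$ be the largest absolute spectral value of $x$. For $0\le\gamma<1$, call $F$ *$\gamma$-dominant* if

$$F=I-G,\qquad \|G(\zeta)-G(\xi)\|_\infty\le\gamma\|\zeta-\xi\|_\infty\quad\forall\zeta,\xi. \tag{4}$$

For affine maps on the orthant, this is strict diagonal dominance with positive diagonal, up to a scaling of the rows. Every dominant map has the order $P$-property and the uniform Jordan $P$-property, and is an $R_{01}$-function (Proposition 3.1). We show that the class splits at $\gamma=\sqrt3/2$.

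For $\gamma<\sqrt3/2$, a contraction argument gives uniqueness, a Lipschitz error bound and (3) (Proposition 3.2).

The main result, Theorem 4.1, concerns $\gamma>\sqrt3/2$ and products of arbitrarily many copies of $\mathcal K^n$, for any fixed $n\ge3$. It reproduces every polynomial variational inequality on a cube as an *affine* $\gamma$-dominant SOCCP, preserving the solution set and the Hölder error bounds. Thus these $P$-properties impose no topological restriction on a semialgebraic solution set beyond nonemptiness and compactness. They guarantee no error bound exponent independent of the number of cones, even when the solution is unique. Exact solution is FIXP-hard, and a second construction shows that reaching a fixed tolerance is PPAD-hard (Theorem 5.1).

The threshold is the reciprocal of the Lipschitz constant of $x\mapsto x_+$ in the spectral norm. For matrices, the unboundedness of this constant and its relation to triangular truncation are classical [15, 16], and $2/\sqrt3$ is the norm of triangular truncation in order two [17]. Our contribution is that any expansion beyond the threshold, however slight, suffices for exact polynomial computation. The conclusion is in the spirit of Datta's universality theorem for Nash equilibria [18].

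## 2 Preliminaries

We treat second-order and semidefinite cones together. Let $\mathbb L^n$, $n\ge3$, be $\mathbb R^n$ with the cone $\mathcal K^n$ and the product $x\circ y=(\langle x,y\rangle,x_1y_2+y_1x_2)$. Let $\mathbb S^n$, $n\ge2$, be the real symmetric matrices with the semidefinite cone, the trace inner product and $X\circ Y=(XY+YX)/2$.

The space $V$ is a finite product of such factors, with product cone $\mathcal K$, order $\preceq$ and unit $e$. The components of $\zeta\in V$ are its *blocks*. The letter $C$ denotes constants that may change from line to line.

An element $x\in\mathbb L^n$ has spectral values $x_1\pm\|x_2\|$, so $\|x\|_\infty=|x_1|+\|x_2\|$. If $x_2\ne0$ and $|x_1|\le\|x_2\|$, then

$$x_+=\tfrac12\,(x_1+\|x_2\|)\,\bigl(1,\;x_2/\|x_2\|\bigr). \tag{5}$$

In $V$, the inequality $\|x\|_\infty\le t$ means $-te\preceq x\preceq te$, and $\|x_+\|_\infty\le\|x\|_\infty$. The map $\Pi(x)=x_+$ is smooth wherever no spectral value vanishes.

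We identify $\mathbb L^3$ with $\mathbb S^2$ by

$$(t,a,b)\mapsto\begin{pmatrix}t+a&b\\ b&t-a\end{pmatrix}.$$

This preserves spectral values and commutes with $\Pi$. Every factor $W$ contains a $\Pi$-invariant copy of this algebra, in its first three coordinates or its leading $2\times2$ block. Restriction to the copy preserves the cone and does not increase $\|\cdot\|_\infty$. Let $e_0,e_1,e_2$ be the basis of the copy corresponding to $t,a,b$, and let $\omega_0,\omega_1,\omega_2$ be the coordinate functionals composed with restriction. All six have norm one with respect to $\|\cdot\|_\infty$.

**Definition 2.1** ([1, 5, 6]) For $\zeta,\xi\in V$, put $d=\zeta-\xi$ and $d'=F(\zeta)-F(\xi)$.

(a) $F$ has the *order $P$-property* if $d-(d-d')_+\preceq0\preceq d'+(d-d')_+$ forces $d=0$.

(b) $F$ has the *uniform Jordan $P$-property* if, for some $\rho>0$, we always have $\lambda_{\max}(d\circ d')\ge\rho\|d\|^2$.

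(c) $F$ is an *$R_{01}$-function* if $\liminf\langle\zeta^k,F(\zeta^k)\rangle/\|\zeta^k\|^2>0$ whenever $\|\zeta^k\|\to\infty$ and $\nu(\zeta^k)/\|\zeta^k\|\to0$.

We use three facts about the functions (2). First,

$$\langle x,y\rangle=\langle x\circ y,e\rangle\le\|e\|\,\|(x\circ y)_+\|.\tag{6}$$

Second, $\nu^2\le2\|\phi_{\rm FB}\|^2$, since monotonicity of the square root puts $\phi_{\rm FB}(x,y)+x$ and $\phi_{\rm FB}(x,y)+y$ in $\mathcal K$; compare [1, Lemma 3.2]. Third, each $f$ in (2) satisfies

$$f\le C\|R\|^2\quad\text{on every bounded set}. \tag{7}$$

Indeed, $\phi_{\rm FB}$ is Lipschitz [19], so $f^{1/2}$ is a locally Lipschitz function of the pair $(\zeta,F)$. This function vanishes at the complementary pair $(\zeta-R,F-R)$.

Let $\kappa(W)$ be the least Lipschitz constant of $\Pi$ on $W$ in the norm $\|\cdot\|_\infty$.

**Lemma 2.1** *We have $\kappa(\mathbb L^n)=2/\sqrt3$. Moreover, $\|x_+-y_+\|_\infty<\frac2{\sqrt3}\|x-y\|_\infty$ for distinct $x,y\in\mathbb L^n$.*

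*Proof* Let $|x_1|<\|x_2\|$, $w=x_2/\|x_2\|$ and $h=(h_1,\alpha w+z)\neq0$ with $z\perp w$. Differentiating (5) gives

$$\Pi'(x)h=\tfrac12(h_1+\alpha)(1,w)+(0,\theta z),\qquad\theta=\frac{x_1+\|x_2\|}{2\|x_2\|}\in(0,1).$$

If $z=0$, this has spectral norm at most $\|h\|_\infty$. Otherwise the triangle and Cauchy–Schwarz inequalities give

$$\|\Pi'(x)h\|_\infty\le|h_1|+\frac{|\alpha|}2+\sqrt{\frac{\alpha^2}4+\theta^2\|z\|^2}\le|h_1|+\frac2{\sqrt3}\sqrt{\alpha^2+\theta^2\|z\|^2}<\frac2{\sqrt3}\|h\|_\infty.$$

Any segment splits into finitely many pieces, each lying in $\mathcal K$, in $-\mathcal K$, or in the region just considered. On the first two sets $\Pi$ is the identity or zero, so integration proves the strict inequality. For $h_1=0$, $\alpha=1$, $\|z\|=\sqrt2$ and $\theta\to1$, the ratio $\|\Pi'(x)h\|_\infty/\|h\|_\infty$ tends to $2/\sqrt3$. □

The next lemma is a form of the classical estimates mentioned in Sect. 1.

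**Lemma 2.2** *As $n\to\infty$, $\kappa(\mathbb S^n)=(1/\pi+o(1))\ln n$.*

*Proof* A segment with invertible endpoints contains only finitely many singular matrices. Hence $\kappa(\mathbb S^n)$ is the supremum of $\|\Pi'(Z)\|$ over invertible $Z$. By orthogonal invariance, take $Z=\operatorname{diag}(\alpha,-\beta)$ with positive vectors $\alpha,\beta$. Then

$$\Pi'(Z)H=\begin{pmatrix}H_{11}&\Theta\odot H_{12}\\(\Theta\odot H_{12})^T&0\end{pmatrix},\qquad\Theta_{ij}=\frac{\alpha_i}{\alpha_i+\beta_j}=\int_0^\infty\frac{\mathbf 1\{\alpha_i>t\beta_j\}}{(1+t)^2}\,dt,$$

where $\odot$ is the entrywise product.

Let $t_n$ be the norm of triangular truncation on complex $n\times n$ matrices with the operator norm. By [17], $t_n/\ln n\to1/\pi$. For almost every $t$, the zero-one matrix in the integral is, after reordering, a submatrix of the triangular pattern. Thus $\kappa(\mathbb S^n)\le1+t_n$.

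Conversely, $\alpha_i=h^{2i+1}$ and $\beta_j=h^{2j}$ give $\Theta_{ij}\to\mathbf 1\{i\ge j\}$ as $h\to\infty$. Repeat each of these values twice and represent complex entries by real $2\times2$ blocks. This gives $\kappa(\mathbb S^n)\ge t_{\lfloor n/4\rfloor}$. □

## 3 Bounded Level Sets and Error Bounds

For $F=I-G$, the natural residual is $R(\zeta)=\zeta-G(\zeta)_+$. We first collect the properties that hold on both sides of the threshold.

**Proposition 3.1** *Let $F$ be $\gamma$-dominant with $\gamma<1$. Then $F$ has the order $P$-property and the uniform Jordan $P$-property, and is an $R_{01}$-function. The solution set of (1) is nonempty and compact, and the functions (2) have bounded level sets.*

*Proof* Put $d=\zeta-\xi$ and $g=G(\zeta)-G(\xi)$. The inequalities in Definition 2.1(a) read $-(-g)_+\preceq d\preceq g_+$. They give $\|d\|_\infty\le\|g\|_\infty\le\gamma\|d\|_\infty$, so $d=0$.

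Let $\lambda$ be a spectral value of $d$ with $|\lambda|=\|d\|_\infty$, and let $c$ be an associated primitive idempotent. The functional $\omega(y)=\langle y,c\rangle/\langle e,c\rangle$ satisfies $\lambda_{\min}(y)\le\omega(y)\le\lambda_{\max}(y)$ and $\omega(d\circ y)=\lambda\omega(y)$. Therefore

$$\lambda_{\max}(d\circ(d-g))\ge\lambda(\lambda-\omega(g))\ge(1-\gamma)\|d\|_\infty^2. \tag{8}$$

If Definition 2.1(c) failed, the pairs $(\zeta^k,F(\zeta^k))/\|\zeta^k\|_\infty$ would have a limit point $(x,y)\in\mathcal K\times\mathcal K$ with $\langle x,y\rangle=0$, $\|x\|_\infty=1$ and $\|x-y\|_\infty\le\gamma$. Since then $x=(x-y)_+$, this is impossible.

On a level set of a function in (2), $\nu$ is bounded and $\langle\zeta,F(\zeta)\rangle$ is bounded above. As in [1, Sect. 4], the $R_{01}$ condition makes the level set bounded. Finally, $\zeta\mapsto G(\zeta)_+$ maps the ball $\|\zeta\|_\infty\le\|G(0)\|_\infty/(1-\gamma)$ into itself, so Brouwer's theorem gives a solution. □

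**Proposition 3.2** *Let $F$ be $\gamma$-dominant, and let $\kappa$ be the largest $\kappa(W)$ over the factors of $V$.*

(a) *If $\gamma\kappa<1$, then (1) has a unique solution $\zeta^*$, and*

$$(1-\gamma\kappa)\|\zeta-\zeta^*\|_\infty\le\|R(\zeta)\|_\infty\qquad\forall\zeta. \tag{9}$$

*Moreover, (3) holds. Hence $\|\zeta-\zeta^*\|\le Cf(\zeta)^{1/4}$ on $V$ for $f=\widehat f_{\rm YF}$ and $f=\widehat f_{\rm LT}$.*

(b) *On a product of second-order cones, part (a) applies when $\gamma<\sqrt3/2$. The solution is still unique when $\gamma=\sqrt3/2$.*

*Proof* (a) The map $\zeta\mapsto G(\zeta)_+$ is a contraction with constant $\gamma\kappa$, which gives uniqueness and (9). Put $y=F(\zeta)$, $p=\zeta-R$ and $p'=y-R$. Since $p,p'\in\mathcal K$ are orthogonal,

$$\|R\|^2=\langle\zeta,y\rangle-\langle y,p\rangle-\langle\zeta,p'\rangle\le\langle\zeta,y\rangle+\|p\|\,\|(-y)_+\|+\|p'\|\,\|(-\zeta)_+\|.$$

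With (6) and (9), this proves (3) on bounded sets. By (8) with $\xi=0$, we have $\lambda_{\max}(\zeta\circ F(\zeta))\ge(1-\gamma)\|\zeta\|_\infty^2-C\|\zeta\|_\infty$. This proves (3) outside a large ball.

(b) Apply Lemma 2.1. At $\gamma=\sqrt3/2$, its strict inequality excludes two distinct fixed points. □

## 4 Universality above the Threshold

In this section and the next, fix $W=\mathbb L^n$ or $W=\mathbb S^n$, and fix $\gamma$ with

$$1/\kappa(W)<\gamma<1. \tag{10}$$

For second-order cones, (10) means $\sqrt3/2<\gamma<1$. After decreasing $\gamma$, we may assume that it is rational. We construct maps

$$F(\zeta)=\zeta-S\zeta+q\quad\text{on }W^m,\qquad S\text{ linear},\quad\|S\zeta\|_\infty\le\gamma\|\zeta\|_\infty. \tag{11}$$

For these maps, (1) is the equation $\zeta=(S\zeta-q)_+$.

The solution set cannot contain a segment, because its direction $d$ would satisfy $d\circ(d-Sd)=0$, contrary to (8). We will therefore encode real variables by angles. We begin with a polynomial curve along which $\Pi$ expands and takes polynomial values.

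**Lemma 4.1** *There are curves $Z(\tau)=\sum_{i=0}^3\tau^iZ_i$ and $X(\tau)=\sum_{i=0}^3\tau^iX_i$ in $W$, a linear functional $\ell$, and $\tau_0>0$ such that*

$$Z(\tau)_+=X(\tau)\quad(|\tau|\le\tau_0),\qquad\|Z_1\|_\infty<\gamma,\qquad\ell(X_1)>1.$$

*The functional $\ell$ is nonnegative on the cone and has norm at most one. All coefficients are rational, and $Z_0$ has no zero spectral value.*

*Proof* Since $\kappa(\mathbb L^n)=\kappa(\mathbb S^2)$, it suffices to treat $W=\mathbb S^n$. By (10), there are an invertible $Z_0$, a matrix $H$ with $\|H\|_\infty<\gamma$, and a vector $z\neq 0$ such that $\ell(X)=z^TXz/z^Tz$ satisfies $\ell(\Pi'(Z_0)H)>1$. The matrix $Z_0$ is indefinite, since otherwise $\Pi'(Z_0)$ would be the identity or zero.

After an orthogonal change of basis and a small perturbation, all data are rational and

$$Z_0=\begin{pmatrix}A_0&0\\0&-B_0\end{pmatrix},\qquad H=\begin{pmatrix}A_1&H_{12}\\H_{12}^T&-B_1\end{pmatrix},$$

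with $A_0,B_0$ diagonal and positive definite. Solve $A_0N+NB_0=H_{12}$ entrywise, and set

$$X(\tau)=\begin{pmatrix}I\\\tau N^T\end{pmatrix}(A_0+\tau A_1)\begin{pmatrix}I&\tau N\end{pmatrix},\qquad Y(\tau)=\begin{pmatrix}-\tau N\\I\end{pmatrix}(B_0+\tau B_1)\begin{pmatrix}-\tau N^T&I\end{pmatrix}.$$

We have $X(\tau)Y(\tau)=0$, and both matrices are positive semidefinite for small $|\tau|$. Thus $Z(\tau)=X(\tau)-Y(\tau)$ satisfies $Z(\tau)_+=X(\tau)$. Its constant coefficient is $Z_0$ and its linear coefficient is $H$. Hence $X_1=\Pi'(Z_0)H$. □

We assemble (11) one block at a time. Fix $k\geq1$ and let

$$D=\{v=(a_j,b_j)_{j=1}^k:\ a_j\ge1,\ b_j\ge0\}.$$

On $D$, define $\rho_j=(a_j^2+b_j^2)^{1/2}$, $c_j=a_j/\rho_j$ and $s_j=b_j/\rho_j$.

**Definition 4.1** A *form* is a real affine function of the blocks whose linear part has norm at most one with respect to $\|\cdot\|_\infty$. A *circuit* starts with the $2k$ input blocks $(a_j-1)e_0$ and $b_je_0$. Each further block is given by a *gate*

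$$\zeta_i=\Bigl(B+\sum_l\sigma_l(\zeta)H_l\Bigr)_+,\qquad B,H_l\in W,\quad\sum_l\|H_l\|_\infty\le\gamma, \tag{12}$$

where the $\sigma_l$ are forms in the preceding blocks. Evaluating the gates in order gives the vector of all blocks as a Lipschitz function $\Gamma(v)$. A function on $D$ is *available* if it equals $\sigma(\Gamma(v))$ for some form $\sigma$.

Constants and the functions $a_j,b_j$ are available. If the $g_l$ are available and $\sum|\alpha_l|\le1$, then so is $\sum\alpha_lg_l$ plus any constant. Appending gates preserves availability.

**Lemma 4.2** *Let $g$ be available. One more gate makes $\gamma g_+$ available. If $|g|\le1$ on $D$, then for any $j$ one more gate makes $\frac\gamma{12}gc_j$ and $\frac\gamma{12}gs_j$ available.*

*Proof* For the first claim, apply $\omega_0$ to the gate $(\gamma ge_0)_+$. For the second, note that $|g|\le1\le\rho_j$. By (5),

$$\zeta_i:=\Bigl(\tfrac\gamma3(ge_0+a_je_1+b_je_2)\Bigr)_+=\tfrac\gamma6(g+\rho_j)(e_0+c_je_1+s_je_2).$$

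The required functions are $\frac12\omega_1(\zeta_i)-\frac\gamma{12}a_j$ and $\frac12\omega_2(\zeta_i)-\frac\gamma{12}b_j$. □

These operations shrink their arguments. The next lemma removes the loss exactly. Small copies of $p^2$ and $p^3$ keep the argument of a gate on the curve of Lemma 4.1, and also cancel the nonlinear terms of its value.

**Lemma 4.3** *Let $p$ be a monomial of degree $d\ge1$ in the $c_j,s_j$, with coefficient one, and let $M\ge1$. Then $O(d+\log M)$ gates make $Mp$ available.*

*Proof* Put $\delta=(\gamma/12)^{3d}$. Starting from the constant $1$, we use $3d$ gates from Lemma 4.2 to make $\delta p$, $\delta p^2$ and $\delta p^3$ available.

Fix a rational $\mu$ with $1<\mu<\ell(X_1)$. Choose an integer $L\ge\max\{1,1/\tau_0\}$ such that

$$\|Z_1\|_\infty+\frac{\|Z_2\|_\infty+\|Z_3\|_\infty}L\le\gamma,\qquad\frac\mu{\ell(X_1)}\Bigl(1+\frac{|\ell(X_2)|+|\ell(X_3)|}L\Bigr)\le1. \tag{13}$$

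These choices depend only on $W$ and $\gamma$. Put $T=LM^3/\delta$.

Suppose that $\alpha p$ is available, where $0<\alpha\le M$. Set $\tau=\alpha p/T$ and $\varepsilon_i=\alpha^i/(\delta T^{i-1})$ for $i=2,3$. Then $|\tau|\le\tau_0$ on $D$, and $\varepsilon_i\le1/L$. By the first inequality in (13),

$$x=\bigl(TZ_0+(\alpha p)Z_1+(\delta p^2)\varepsilon_2Z_2+(\delta p^3)\varepsilon_3Z_3\bigr)_+$$

is a gate. Its argument is $TZ(\tau)$, so $x=TX(\tau)$. Consequently

$$\mu\alpha p=\frac\mu{\ell(X_1)}\Bigl(\ell(x)-T\ell(X_0)-\varepsilon_2\ell(X_2)\,\delta p^2-\varepsilon_3\ell(X_3)\,\delta p^3\Bigr).$$

This function is available by the second inequality in (13). Begin with $\alpha=\delta$, repeat until the coefficient exceeds $M$, and then scale down. This takes $O(\log(M/\delta))$ gates. □

A *max-polynomial* is a function given by a formula built from monomials, including $1$, by sums, scalar multiples and $t\mapsto t_+$. This class contains the polynomials and is closed under maxima and minima. In statements about running time, coefficients are rational and monomials are written out as products.

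**Lemma 4.4** *Every max-polynomial in the $c_j,s_j$ can be made available. For a rational formula, the gates have rational data and can be constructed in polynomial time.*

*Proof* We show by induction on the formula $g$ that $Mg$ can be made available for every $M>0$. Lemma 4.3 handles nonconstant monomials. The inductive steps follow from Lemma 4.2 and the identities

$$M(g+h)=\tfrac12(2Mg)+\tfrac12(2Mh),\qquad M(\alpha g)=\pm(M|\alpha|)g,\qquad Mg_+=\gamma\bigl((M/\gamma)g\bigr)_+.$$

Starting with $M=1$, the factor required at each monomial has bit length linear in the length of the formula. The number of gates and the bit lengths in Lemma 4.3 are therefore polynomial. □

For $P:\mathbb R^k\to\mathbb R^k$, the variational inequality $\mathrm{VI}(P)$ asks for $u\in Q:=[0,1]^k$ with $\langle P(u),u'-u\rangle\ge0$ for all $u'\in Q$. Its solutions are the zeros in $Q$ of its natural residual

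$$R_P(u)_j=\operatorname{mid}\bigl(u_j-1,\;P_j(u),\;u_j\bigr),$$

where mid denotes the median. On $\mathbb R^k$ and on $D$, $\|\cdot\|_\infty$ is the maximum norm.

**Theorem 4.1** *Assume (10), and let the components of $P:\mathbb R^k\to\mathbb R^k$ be max-polynomials. Then there are a map $F$ of the form (11), a Lipschitz map $E:Q\to W^m$, and a rational multiple $\pi:W^m\to\mathbb R^k$ of a coordinate projection, such that $\pi(E(u))=u$ and*

$$\|R_P(u)\|_\infty\le\|R(E(u))\|_\infty\le2\|R_P(u)\|_\infty\qquad\forall u\in Q, \tag{14}$$

$$\operatorname{dist}(\zeta,E(Q))\le C\|R(\zeta)\|_\infty\qquad\forall\zeta\in W^m, \tag{15}$$

*where $C$ may depend on $P$. In particular, $\pi$ maps the solution set $\Sigma$ of (1) bijectively onto the solution set $\Sigma_P$ of $\mathrm{VI}(P)$, with Lipschitz inverse. For rational $P$, the data $S,q,\pi$ are rational and computable in polynomial time.*

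*Proof* On $D$, put $u_j=\frac53s_j$, and define $\Phi:D\to D$ by

$$\Phi(v)_j=\Bigl(\max\{1,2c_j\},\ \ 2\operatorname{mid}\bigl(0,\ s_j-P_j(u),\ \tfrac34c_j\bigr)\Bigr)=:(A_j,B_j).$$

For $h\ge0$ we have $\operatorname{mid}(0,t,h)=t_+-(t-h)_+$. By Lemma 4.4, there is a circuit in which $(A_j-1)/\gamma$, $B_j/\gamma$ and $u_j$ are all available. Append the gates $(\gamma u_je_0)_+$. Let $\pi_j$ be $1/\gamma$ times the first coordinate of the $j$th of these blocks.

Let $\sigma_j$ and $\sigma_j'$ be forms representing $(A_j-1)/\gamma$ and $B_j/\gamma$. Now regard all blocks as unknowns. Keep the gate equations, and require the $j$th pair of input blocks to equal

$$(\gamma\sigma_j(\zeta)e_0)_+\quad\text{and}\quad(\gamma\sigma'_j(\zeta)e_0)_+.$$

Every block then has an equation of the shape (12). Thus the whole system is $\zeta=(S\zeta-q)_+$ with $S$ as in (11). At $\Gamma(v)$, the residual vanishes outside the input blocks, and

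$$\|R(\Gamma(v))\|_\infty=\|v-\Phi(v)\|_\infty\qquad\forall v\in D. \tag{16}$$

For $u\in Q$, put $s_j=\frac35u_j$, $c_j=(1-s_j^2)^{1/2}\ge\frac45$ and $v(u)=(2c_j,2s_j)_j$. Define $E(u)=\Gamma(v(u))$. This map is Lipschitz, and $\pi(E(u))=u$. The $j$th component of $v(u)-\Phi(v(u))$ is

$$\Bigl(0,\ 2\operatorname{mid}\bigl(s_j-\tfrac34c_j,\ P_j(u),\ s_j\bigr)\Bigr).$$

As a function of $u_j$, the quantity $\frac34c_j-s_j$ vanishes at $1$ and has derivative in $[-\frac{15}{16},-\frac35]$. Hence it lies between $\frac35(1-u_j)$ and $1-u_j$. Considering the two signs of $P_j(u)$, we see that the absolute value of this median lies between $\frac35|R_P(u)_j|$ and $|R_P(u)_j|$. With (16), this proves (14).

To prove (15), take any $\zeta$ and put $\varepsilon=\|R(\zeta)\|_\infty$. The input blocks of $(S\zeta-q)_+$ are nonnegative multiples of $e_0$, so they are the input blocks of $\Gamma(\bar v)$ for some $\bar v\in D$. Each gate is Lipschitz, and $\zeta$ satisfies each block equation to within $\varepsilon$. Induction along the circuit gives $\|\zeta-\Gamma(\bar v)\|\le C\varepsilon$.

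Since $R$ is Lipschitz, (16) gives $\|\bar v-\Phi(\bar v)\|\le C\varepsilon$. Put $v=\Phi(\bar v)$. The Lipschitz continuity of $\Gamma$, followed by (16) again, yields

$$\|\zeta-\Gamma(v)\|\le C\varepsilon,\qquad\|v-\Phi(v)\|\le C\varepsilon.$$

Because $v$ lies in the range of $\Phi$, it satisfies $b_j\le\frac34a_j$. Thus its associated vector $u$ belongs to $Q$, and $c_j\ge\frac45$. The first entry of $v_j-\Phi(v)_j$ is $(\rho_j-2)c_j$, so $|\rho_j-2|\le C\varepsilon$. Hence $\|v-v(u)\|\le C\varepsilon$ and $\|\zeta-E(u)\|\le C\varepsilon$, which is (15).

Together, (14) and (15) give $\Sigma=E(\Sigma_P)$. The running time follows from Lemma 4.4. □

**Corollary 4.1** *Assume (10). For every nonempty compact semialgebraic set $\Omega\subset\mathbb R^k$, there is a problem (11) whose solution set is mapped bijectively onto $\Omega$ by an affine map, with Lipschitz inverse.*

*Proof* After an affine change of coordinates, $\Omega\subset Q$. By the finiteness theorem [20, Sect. 2.7], $\Omega$ is a finite union of sets $\{u:g_{il}(u)\le0\text{ for all }l\}$, each defined by finitely many polynomials. Put $h=\min_i\max_l(g_{il})_+$, choose $z\in\Omega$, and take $P(u)=h(u)(u-z)$ on $Q$. Its components agree there with max-polynomials, since $u_jh=\min_i\max_l(u_jg_{il})_+$.

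Every point of $\Omega$ solves $\mathrm{VI}(P)$. Conversely, testing a solution $u$ against $z$ gives $h(u)\|u-z\|^2\le0$, so $u\in\Omega$. □

**Corollary 4.2** *Assume (10).*

(a) *Let $0<\alpha\le1$. In Theorem 4.1, a bound $\operatorname{dist}(\zeta,\Sigma)\le C(\|R(\zeta)\|^\alpha+\|R(\zeta)\|)$ holds on $W^m$ if and only if a bound $\operatorname{dist}(u,\Sigma_P)\le C\|R_P(u)\|^\alpha$ holds on $Q$.*

(b) *For every $k\geq1$, some problem (11) with $m=O(k)$ has a unique solution $\zeta^*$ with the following property. If $f$ is $\|R\|^2$ or one of the functions (2), and $\|\zeta-\zeta^*\|\le Cf(\zeta)^\alpha$ near $\zeta^*$, then $\alpha\le2^{-k-1}$.*

*Proof* (a) For necessity, take $\zeta=E(u)$, apply $\pi$, and use (14) and the boundedness of $R_P$ on $Q$. For sufficiency, (15) supplies $u$ with $\|\zeta-E(u)\|\le C\|R(\zeta)\|$. Then (14) and the Lipschitz continuity of $R$ give $\|R_P(u)\|\le C\|R(\zeta)\|$. The claim follows because $E$ is Lipschitz.

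(b) We use the familiar device of repeated squaring; compare [21]. Let $P_j=u_j^2-u_{j+1}$ for $j<k$, and $P_k=u_k^2$. Each component needs a bounded number of gates, so $m=O(k)$. Backward induction on $j$ shows that $\Sigma_P=\{0\}$.

At $u(t)=(t,t^2,t^4,\dots,t^{2^{k-1}})$ with $0<t<1$, we have $\|R_P(u(t))\|_\infty=t^{2^k}$. By (7) and (14), $f(E(u(t)))\le Ct^{2^{k+1}}$. On the other hand, applying $\pi$ gives $t\le C\|E(u(t))-\zeta^*\|$. Let $t\to0$. □

For three-player games with rational payoffs, computing an exact Nash equilibrium is FIXP-complete [22], and deciding whether there are at least two equilibria is $\exists\mathbb R$-complete [23].

**Corollary 4.3** *Assume (10). For problems (11) with rational data and $m$ part of the input, computing an exact solution is FIXP-hard. Deciding whether there are at least two solutions is $\exists\mathbb R$-hard.*

*Proof* Given a three-player game, introduce a variable $x_{ij}$ for strategy $j$ of player $i$, and a variable $\lambda_i$ for each player. Let $g_{ij}(x)$ be the bilinear expression for the expected cost of that strategy. After a positive affine rescaling, $0<g_{ij}<1$ on the cube. Define

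$$P_{x_{ij}}=g_{ij}(x)-\lambda_i,\qquad P_{\lambda_i}=\sum_jx_{ij}-\tfrac12.$$

At a solution of $\mathrm{VI}(P)$, $\lambda_i=0$ would force $x_{ij}=0$ for all $j$, and then $\lambda_i=1$. Likewise, $\lambda_i=1$ would force $x_{ij}=1$ for all $j$, and then $\lambda_i=0$. Hence $\sum_jx_{ij}=\frac12$, and $g_{ij}(x)\ge\lambda_i$ with equality when $x_{ij}>0$.

These conditions say exactly that $2x$ is a Nash equilibrium and $\lambda_i=\min_jg_{ij}(x)$. Theorem 4.1 therefore gives a polynomial-time reduction in which solutions correspond bijectively to equilibria, through a scaled coordinate projection. □

## 5 Approximate Solutions for Cone-Preserving Maps

Below the threshold, the iteration $\zeta\leftarrow(S\zeta-q)_+$ converges linearly with ratio $\gamma\kappa(W)$, whatever the number of cones. We now show that above the threshold even a fixed tolerance is hard to reach. This remains true when $S\mathcal K\subset\mathcal K$. In that case $I-S$ is a $Z$-transformation [24], the analogue of a diagonally dominant $M$-matrix.

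We reduce from Pure-Circuit, which is PPAD-complete [25, Theorem 2.1]. An instance consists of nodes and constraints, and each node is an output of exactly one constraint. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to two kinds of constraint.

- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 5.1** *Assume (10). There is $\varepsilon>0$, depending only on $W$ and $\gamma$, such that finding $\zeta$ with $\|R(\zeta)\|_\infty\le\varepsilon$ for problems (11), with $m$ part of the input, is PPAD-hard. This holds even when $S\mathcal K\subset\mathcal K$ and all entries of $S$ and $q$ lie in a fixed finite set of rationals.*

*Proof* We first build a *comparator*, which is a fixed chain of blocks with a real input $t$ and an output $h(t)$. To avoid negative coefficients we use the standard device of carrying two signals.

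The first block is $x=(\frac\gamma2te_0)_+$. Set $(y^+,y^-)=(\omega_0(x),0)=(\frac\gamma2t_+,0)$. With the data of Lemma 4.1, put $H^\pm=\frac12(\gamma e\pm Z_1)\succeq0$. For an integer $T$ chosen below, a *stage* appends two blocks and updates the signals by

$$x^\pm=(TZ_0+y^\pm H^++y^\mp H^-)_+,\qquad y^\pm_{\rm new}=\ell(x^\pm)-T\ell(X_0).$$

The linear parts of $y^\pm$ are nonnegative on the cone and have norm at most one. Since $H^++H^-=\gamma e$, the linear part of each block equation preserves the cone and has norm at most $\gamma$.

A stage fixes $(0,0)$. As $T\to\infty$, it converges locally uniformly to a linear map. This map multiplies $y^+-y^-$ by $\ell(\Pi'(Z_0)Z_1)=\ell(X_1)>1$. It multiplies $y^++y^-$ by $\gamma\ell(\Pi'(Z_0)e)$, which is nonnegative because $(Z_0+se)_+$ increases with $s$. After $N$ limiting stages, therefore,

$$y^+\ge\tfrac\gamma4\,\ell(X_1)^N\,t_+.$$

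Choose first $N$ and then $T$ so that, after $N$ actual stages, $\gamma y^+\ge80$ for all $t\in[\frac1{10},3]$. For $t\le0$, we have $y^+=0$ exactly.

The last block, in the copy of $\mathbb S^2$, is

$$\begin{pmatrix}\gamma y^+&2\\2&0\end{pmatrix}_+ .$$

The output is its $(2,2)$ entry, a nonnegative functional of norm one. This entry equals $4/\sqrt{(\gamma y^+)^2+16}$, which lies in $(0,1]$ for every value of $y^+$. Thus $h(t)=1$ for $t\le0$, and $h(t)\le\frac1{20}$ for $t\in[\frac1{10},3]$.

Now connect comparators, allowing cycles, so that each input $t$ is a sum of at most two outputs minus a nonnegative constant. The factor $\gamma/2$ in the first block ensures that the resulting system has the form (11) with $S\mathcal K\subset\mathcal K$.

Suppose that $\|R(\zeta)\|_\infty\le\varepsilon$. Each output $z$, read from $\zeta$, satisfies $-\varepsilon\le z\le1+\varepsilon$. It also satisfies $|z-h(t)|\le C\varepsilon$, where $C\ge1$ depends only on the fixed chain. Take a rational $\varepsilon\le1/(20C)$. Then every input is at most $3$, and

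$$t\le0\ \Longrightarrow\ z\ge0.9,\qquad t\ge0.1\ \Longrightarrow\ z\le0.1. \tag{17}$$

Decode $z\le0.1$ as $0$, $z\ge0.9$ as $1$, and every other value as $\bot$.

For NOR with input values $z,z'$, use one comparator with $t=z+z'-0.5$. By (17) and $z,z'\ge-0.05$, the constraint holds.

For PURIFY with input value $z$, use two comparators with inputs $z-0.3$ and $z-0.6$. Invert each of their outputs $z'$ by a further comparator with input $z'-0.5$. By (17), a decoded input $0$ or $1$ is copied to both final outputs. In every case $z\ge0.4$ or $z\le0.6$, so at least one final output decodes to $0$ or $1$.

Thus $\zeta$ yields a solution of the Pure-Circuit instance. The construction has linearly many blocks and uses finitely many rational coefficients. □

**Corollary 5.1** *On a single semidefinite cone of unrestricted order, the conclusions of Theorems 4.1 and 5.1 hold for every fixed $\gamma\in(0,1)$.*

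*Proof* By Lemma 2.2, choose $n$ with $\gamma\kappa(\mathbb S^n)>1$. Embed $(\mathbb S^n)^m$ block diagonally in $\mathbb S^{nm}$. Let $\Delta$ extract the block diagonal part, and replace $S$ by $S\Delta$. The map $\Delta$ preserves the cone and has norm one.

The new residual is $\widetilde R(X)=R(\Delta X)+(X-\Delta X)$. It agrees with $R$ on block diagonal matrices. In general, $\|R(\Delta X)\|_\infty\le\|\widetilde R(X)\|_\infty$ and $\|X-\Delta X\|_\infty\le2\|\widetilde R(X)\|_\infty$. Both theorems therefore carry over. □

## 6 Final Remarks

The two properties of merit functions studied in [1] separate on the class of dominant maps. Bounded level sets hold for all $\gamma<1$. On products of second-order cones, error bounds with a fixed exponent hold for $\gamma<\sqrt3/2$, while no fixed exponent is possible for $\gamma>\sqrt3/2$. The failure is not caused by a small modulus in the $P$-property: in the spectral norm, all our examples have modulus at least $1-\gamma$ by (8), and Lipschitz constant at most $1+\gamma$. The thresholds are as follows.

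| Cone | Threshold for $\gamma$ |
|---|---|
| Nonnegative orthant (classical) | $1$ |
| Products of $\mathcal K^n$, $n\ge3$ | $\sqrt3/2$ |
| Products of semidefinite cones of order $n$ | $1/\kappa(\mathbb S^n)\sim\pi/\ln n$ |
| One semidefinite cone of unrestricted order | $0$ |

Three cases are not settled here. At $\gamma=\sqrt3/2$ we prove uniqueness but do not determine the error bound exponent. Our negative results for second-order cones use an unrestricted number of factors, so they do not describe a single cone $\mathcal K^n$. Finally, we do not know whether Theorem 4.1 holds with $S\mathcal K\subset\mathcal K$.
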